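# Optimal aggregation of conformal p-values for multiple inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** When several inputs of one instance are observed, a class-conditional conformal set can be built by combining their p-values through a score function. Every score gives valid coverage, but the size of the set depends on how well the score suits the unknown distributions. We show that one explicit score can replace all the monotone ones, including votes, envelopes, and the Fisher, Simes and Wilcoxon combinations. Given $Cm\sqrt{\log m}$ inputs and enough calibration points, its expected set size is at most $1+\varepsilon$ times that of the best monotone aggregation of $m$ inputs. This holds for every distribution and any number of classes. The score is a Sobolev norm of order $2/3$ of the standardized empirical process of the p-values. We determine the limiting minimax regret, with its exact constant, and show that this score attains it. No monotone score can do so: each needs at least of order $m\log m/\log\log m$ inputs. The results also apply to the classical problem of combining i.i.d. p-values.

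## 1 Introduction

A user of a plant identification service may submit several photographs of one specimen. Fermanian, Hebiri and Salmon (2025), hereafter FHS, compute a conformal p-value for each photograph and each candidate label. They keep the label when a score $v$ of these p-values is large enough, and they prove that any $v$ can be calibrated to give class-conditional coverage.

This leaves open which score to use. FHS compare several by experiment. The best one depends on how the wrong labels differ from the true one, which is unknown and changes from label to label. We ask how many inputs a single score needs in order to do as well as an oracle that has $m$ inputs and picks the best monotone score for each label.

**Setting.** There are $K$ classes. Fix a candidate label $y$ with $n=n_y$ calibration points. Let $R_j\in\{0,\dots,n\}$ count the calibration points of this class whose non-conformity score exceeds that of the $j$-th input. Ties are broken by independent uniform marks. We use the smoothed p-values
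$$p_j=\frac{R_j+V_j}{n+1},\qquad V_j\ \text{i.i.d. uniform on }(0,1).$$

A *rule* with $m$ inputs is a symmetric measurable map $\varphi:(0,1)^m\to[0,1]$, giving the probability of keeping $y$. It is *monotone* if it is nondecreasing in each p-value.

Suppose the inputs are i.i.d. given the specimen and the calibration data, including its marks. The $p_j$ are then conditionally i.i.d. with some continuous cdf $F$, and $y$ is kept with probability
$$r_F(\varphi)=\int\varphi\,dF^{\otimes m}.$$
The expected size of the prediction set is the sum of these *retention probabilities* over the labels.

**Notation.** The level $\alpha\in(0,1)$ is fixed, $\Phi$ is the standard normal cdf and $z=\Phi^{-1}(1-\alpha)$. We identify a law with its cdf, and $U$ is the uniform law on $(0,1)$. The norm of $L^2(0,1)$ is $\|\cdot\|$. The letters $t\in(0,1)$ and $x=\log\frac t{1-t}$ always denote the same point. Finally,
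$$\kappa=\frac1{2\pi}\int_{\mathbb R}\Big(\omega^2+\frac14\Big)^{-2/3}d\omega=\frac{2^{1/3}\,\Gamma(1/6)}{2\sqrt\pi\,\Gamma(2/3)}\approx1.461 .$$

**Contributions.**

**1.** We prove that one quadratic functional of the p-values controls all their monotone linear statistics (Section 3).

**2.** We build a score which, with $O(m\sqrt{\log m})$ inputs, gives sets at most $1+\varepsilon$ times as large as those of any monotone rules with $m$ inputs. The constant does not depend on $K$ or on the distributions (Section 4).

**3.** We find the exact asymptotic trade-off between extra inputs and regret. Our score attains it, and no valid procedure improves on it (Section 5.1).

**4.** We show that every monotone score has a strictly worse rate (Section 5.2).

## 2 Background and related works

### 2.1 Valid aggregation of conformal p-values

Assume that, given that the true label is $y$, the scores of the inputs and of the calibration points of class $y$ are exchangeable. FHS (Section 3), building on Gazin, Blanchard and Roquain (2024), prove that the sorted vector $(R_j)$ is then uniform over the nondecreasing sequences in $\{0,\dots,n\}^m$.

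This law is the one produced by i.i.d. uniform scores. Let $U_{(1)}<\dots<U_{(n)}$ be uniform order statistics, and let $F_0$ be the random piecewise linear cdf on $[0,1]$ with $F_0(i/(n+1))=U_{(i)}$. The sorted p-values of the true label are distributed as a sorted sample from $F_0$. A rule therefore has class-conditional coverage at least $1-\alpha$ exactly when
$$\mathbb E\,r_{F_0}(\varphi)\ge1-\alpha. \tag{1}$$
We call such a rule *valid*. We also allow $n=\infty$ and $F_0=U$, which is the classical case of independent uniform p-values.

Monotone rules include the Bonferroni, Simes and Fisher combinations and the votes of Gasparin and Ramdas (2024). They also include the Beta-Binomial vote, the quantile envelope and the area scores of FHS. The two-sided $\ell^q$-envelope of FHS is not monotone.

In batch prediction, Gazin, Heller, Roquain and Solari (2025) also calibrate arbitrary combinations, and observe that their ranking changes with the signal strength. Tibshirani, Barber and Ramdas (2026) discuss optimality of conformal prediction from the testing viewpoint.

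### 2.2 Choosing a combination

Birnbaum (1954) proposed monotonicity as the natural requirement on a combination of p-values, and showed that no combination is best against all alternatives. See also Heard and Rubin-Delanchy (2018). The statistic of Berk and Jones (1979) dominates weighted Kolmogorov statistics in Bahadur efficiency, and higher criticism adapts to sparse Gaussian mixtures (Donoho and Jin, 2004). Those results concern fixed alternatives or specific families, whereas our comparison is uniform over all alternatives. Measuring the cost of universality by a larger sample follows Acharya et al. (2012), who study label-invariant tests for discrete data.

The closest result we know is that of Wei, Wainwright and Guntuboyina (2019). For testing a Gaussian mean in $\mathbb R^d$ against the monotone cone, they find a squared minimax radius of order $\sqrt{\log d}$, attained by the likelihood ratio test. There the *alternative* is monotone. Here the alternative is arbitrary and only the *competitor* is monotone, and a different statistic is needed.

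Matching a quadratic statistic with a product prior is the method of Ermakov (1990) and Ingster and Suslina (2003). Our use of concave majorants is standard in order-restricted inference (Robertson, Wright and Dykstra, 1988).

## 3 A Sobolev norm controlling monotone statistics

For a cdf $F$ on $(0,1)$, define
$$u_F(x)=\frac{F(t)-t}{\sqrt{t(1-t)}},\qquad \|u\|_{(\theta)}^2=\frac1{2\pi}\int_{\mathbb R}|\hat u(\omega)|^2\Big(\omega^2+\frac14\Big)^{\theta}d\omega,$$
where $\hat u(\omega)=\int e^{-i\omega x}u(x)\,dx$. This change of variables makes the Brownian bridge stationary (Anderson and Darling, 1952). If $F$ has a bounded density $1+h$, differentiation and an integration by parts give
$$h=\frac{u_F'+(\frac12-t)u_F}{\sqrt{t(1-t)}},\qquad \|h\|=\|u_F\|_{(1)}. \tag{2}$$

**Key lemma.** Let $f$ be bounded, nonincreasing and left-continuous on $(0,1)$. Let $\nu_f$ be the positive measure $\sqrt{t(1-t)}\,(-df)$, viewed on the $x$-axis. By Fubini's theorem,
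$$\int f\,d(F-U)=\int (F(t)-t)\,(-df)=\int u_F\,d\nu_f. \tag{3}$$

**Lemma 1.** *For every continuous $u$ with $\|u\|_{(2/3)}<\infty$, and every interval $I$ of the $x$-axis,*
$$\int u\,d\nu_f\le\sqrt\kappa\,\|u\|_{(2/3)}\|f\|,\qquad \nu_f(I)\le2\sqrt{1+|I|}\;\|f\| .$$

The constant $\sqrt\kappa$ is already the best constant for bounding $u$ at one point, which corresponds to a vote at one threshold. Combining any number of thresholds with positive weights costs nothing more.

**Remark.** The following computation motivates the order $2/3$. Put $\kappa_\theta=\frac1{2\pi}\int(\omega^2+\frac14)^{-\theta}d\omega$. For $\frac12<\theta<1$, the lemma holds with $\|u\|_{(\theta)}$ and $\kappa_\theta$. The null variance of the corresponding statistic, per unit length in $x$, is proportional to $\kappa_{2-2\theta}$. One therefore wants to minimize $\kappa_\theta^2\kappa_{2-2\theta}$, and Hölder's inequality gives $\theta=2/3$.

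## 4 A universal score

### 4.1 Construction of the score function

Consider $M\ge16$ p-values with empirical cdf $\widehat F$. Put $\lambda=\log M$ and $a=\log\lambda$. The *nodes* are the points $x\in\lambda^{-2}\mathbb Z$ with $|x|\le\lambda-\lambda^{1/4}$. They cut $(0,1)$ into $O(\lambda^3)$ bins. For a cdf $F$, let $\overline F$ be the cdf with the same bin masses and a constant density on each bin. Set
$$\Delta(F)=M\,\|u_{\overline F}\|^2_{(2/3)},\qquad T=\Delta(\widehat F).$$
Thus $T$ is a fixed quadratic form in the centered bin counts. Order $1$ in place of $2/3$ would give Pearson's statistic.

Let $\rho$ be the Hellinger distance between Bernoulli laws:
$$\rho(b,t)^2=(\sqrt b-\sqrt t)^2+(\sqrt{1-b}-\sqrt{1-t})^2.$$
The *envelope* $E$ is the event
$$\sup_t\rho(\widehat F(t),t)\le\frac a{\sqrt M}\quad\text{and}\quad\sup_{I}\rho(\widehat F(I),|I|)\le3\sqrt{\frac\lambda M},$$
where $I$ ranges over the subintervals of $(0,1)$. Our score is
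$$v^\star=-T\ \text{ on }E,\qquad v^\star=-\infty\ \text{ outside }E.$$

The rule $\varphi^\star$ keeps the label when $v^\star$ is at least its $\alpha$-quantile under the null law of Section 2.1. This quantile depends only on $(n,M,\alpha)$. By construction, $\varphi^\star$ is valid for every $n$.

### 4.2 Oracle inequality

**Theorem 1.** *For every $\varepsilon>0$ there is $C=C(\alpha,\varepsilon)$ with the following property. Let $m\ge1$, $M\ge Cm\sqrt{\log(2m)}$ and $n\ge M\log^2M$. Then, for every valid monotone rule $\varphi$ with $m$ inputs and every continuous cdf $F$,*
$$r_F(\varphi^\star)\le(1+\varepsilon)\,r_F(\varphi).$$

The bound is multiplicative, however small $r_F(\varphi)$ is. Summing it over the labels gives a guarantee with no dependence on $K$.

**Corollary 1.** *Let $m,M$ be as above and $n_y\ge M\log^2M$ for all $y$. Suppose the inputs are i.i.d. given the specimen $\Theta$ and the calibration data $\mathcal D$. Let $\mathcal C^\star$ be the set produced by $\varphi^\star$ from $M$ inputs. Let $\mathcal C$ be produced from $m$ inputs by any valid monotone rules, one per label. Then*
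$$\mathbb E\big[\,|\mathcal C^\star|\;\big|\;\Theta,\mathcal D\big]\le(1+\varepsilon)\,\mathbb E\big[\,|\mathcal C|\;\big|\;\Theta,\mathcal D\big].$$

**Remark.** Both sets use the same calibration data. The competing rules may even be selected, among the monotone rules satisfying (1), with knowledge of $\Theta$ and $\mathcal D$.

## 5 Optimality

For the lower bounds, the calibration scores are i.i.d. from $P$ and the input scores are independently i.i.d. from $Q$. We write $r_{P,Q}$ for the unconditional retention probability. A *procedure* may use the raw scores as well as the p-values. It is valid if $r_{P,P}\ge1-\alpha$ for all $P$.

### 5.1 The exact price of not knowing the best score

For $\ell>0$ and $\beta\in[0,1]$, define
$$\Psi_\ell(\beta)=\Phi\Big(z-\frac{\ell}{2\kappa^{3/2}}\big(z-\Phi^{-1}(\beta)\big)_+^2\Big).$$

**Theorem 2.** *Let $m\to\infty$, with $M/(m\sqrt{\log m})\to\ell\in(0,\infty)$ and $n\ge M\log^2M$.*

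*(a) Uniformly over continuous $F$ and valid monotone rules $\varphi$ with $m$ inputs,*
$$r_F(\varphi^\star)\le\Psi_\ell\big(r_F(\varphi)\big)+o(1).$$

*(b) Fix $\beta\in(0,1-\alpha)$ and $\gamma>0$. For large $m$ and every valid procedure $\psi$ with $M$ inputs, there are $P,Q$ and a valid monotone rule $\varphi$ with $m$ inputs such that*
$$r_{P,Q}(\varphi)\le\beta+\gamma,\qquad r_{P,Q}(\psi)\ge\Psi_\ell(\beta)-\gamma .$$

Part (a) bounds $r_F(\varphi^\star)-r_F(\varphi)$ uniformly in $F$. Averaging this bound over the calibration data and using (b) gives the minimax regret.

**Corollary 2.** *Under the assumptions of Theorem 2, with $\psi$ and $\varphi$ ranging over the same classes,*
$$\inf_\psi\ \sup_{P,Q,\varphi}\big[r_{P,Q}(\psi)-r_{P,Q}(\varphi)\big]\longrightarrow \mathcal R(\ell):=\max_{\mu\ge0}\Big[\Phi\Big(z-\frac{\ell\mu^2}{2\kappa^{3/2}}\Big)-\Phi(z-\mu)\Big],$$
*and $\varphi^\star$ attains this limit.*

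We have $\mathcal R(\ell)\to1-\alpha$ as $\ell\to0$, so the rate in Theorem 1 is optimal. Also, $\mathcal R(\ell)\to0$ as $\ell\to\infty$, but $\mathcal R(\ell)>0$ for every $\ell$. Hence $\varepsilon$ cannot be removed from Theorem 1.

**Remark.** The equation $\Psi_\ell(\beta)=\beta$ gives the number of inputs at which $\varphi^\star$ catches up with an oracle of retention $\beta$:
$$M\sim\frac{2\kappa^{3/2}}{z-\Phi^{-1}(\beta)}\;m\sqrt{\log m}.$$
For $\alpha=0.1$ and $\beta=0.01$, the constant is about $0.98$.

### 5.2 Monotone scores are not optimal

**Theorem 3.** *Let $m\to\infty$, with $n/m\to\infty$ and $M=o(m\log m/\log\log m)$. Fix $\gamma>0$. For large $m$ and every valid monotone rule $\psi$ with $M$ inputs, there are $P,Q$ and a valid monotone rule $\varphi$ with $m$ inputs such that*
$$r_{P,Q}(\varphi)\le\gamma,\qquad r_{P,Q}(\psi)\ge1-\alpha-\gamma.$$

This covers the monotone rules of Section 2.1, the one-sided Berk–Jones and higher criticism statistics, and any calibrated monotone combination of them. A score that competes optimally with all monotone scores must itself be non-monotone.

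## 6 Conclusion and limitations

Not knowing which monotone aggregation suits the data costs a factor of order $\sqrt{\log m}$ in the number of inputs. The Sobolev score pays this price with the best asymptotic constant and keeps finite-sample class-conditional coverage.

The size guarantee needs $M\log^2M$ calibration points per class, so it does not cover very rare classes. The constant in Theorem 1 and the tuning of the bins and envelope have not been optimized. We report no experiments and make no claim of a gain for a handful of inputs. Finally, coverage still rests on the exchangeability assumption of FHS, although the size comparison does not.

## References

- Acharya, J., Das, H., Jafarpour, A., Orlitsky, A., Pan, S. and Suresh, A. (2012). Competitive classification and closeness testing. *COLT*.
- Anderson, T. W. and Darling, D. A. (1952). Asymptotic theory of certain "goodness of fit" criteria based on stochastic processes. *Ann. Math. Statist.* 23.
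- Berk, R. H. and Jones, D. H. (1979). Goodness-of-fit test statistics that dominate the Kolmogorov statistics. *Z. Wahrsch. Verw. Gebiete* 47.
- Birnbaum, A. (1954). Combining independent tests of significance. *J. Amer. Statist. Assoc.* 49.
- Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.* 32.
- Ermakov, M. S. (1990). Minimax detection of a signal in a Gaussian white noise. *Theory Probab. Appl.* 35.
- Fermanian, J.-B., Hebiri, M. and Salmon, J. (2025). Class conditional conformal prediction for multiple inputs by p-value aggregation. *NeurIPS*. arXiv:2507.07150.
- Gasparin, M. and Ramdas, A. (2024). Merging uncertainty sets via majority vote. Preprint.
- Gazin, U., Blanchard, G. and Roquain, E. (2024). Transductive conformal inference with adaptive scores. *AISTATS*.
- Gazin, U., Heller, R., Roquain, E. and Solari, A. (2025). Powerful batch conformal prediction for classification. arXiv:2411.02239.
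- Heard, N. A. and Rubin-Delanchy, P. (2018). Choosing between methods of combining p-values. *Biometrika* 105.
- Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.
- Komlós, J., Major, P. and Tusnády, G. (1975). An approximation of partial sums of independent RV's, and the sample DF. I. *Z. Wahrsch. Verw. Gebiete* 32.
- Robertson, T., Wright, F. T. and Dykstra, R. L. (1988). *Order Restricted Statistical Inference*. Wiley.
- Tibshirani, R. J., Barber, R. F. and Ramdas, A. (2026). Conformal prediction through the lens of hypothesis testing: universality, impossibility, and optimality. arXiv:2608.27310.
- Wei, Y., Wainwright, M. J. and Guntuboyina, A. (2019). The geometry of hypothesis testing over convex cones. *Ann. Statist.* 47. arXiv:1703.06810.
- Wellner, J. A. and Koltchinskii, V. (2003). A note on the asymptotic distribution of Berk–Jones type statistics under the null hypothesis. *High Dimensional Probability III*.

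## Appendix A Proofs

### A.1 Proof of Lemma 1

Under $U$, the indicators of $(0,t]$ and $(0,t']$ have correlation $e^{-|x-x'|/2}$. Hence
$$\iint e^{-|x-x'|/2}\,d\nu_f\,d\nu_f=\operatorname{Var}_U(f)\le\|f\|^2. \tag{4}$$

Let $G$ be the inverse Fourier transform of $(\omega^2+\frac14)^{-2/3}$, so that $G(0)=\kappa$. For some $c>0$,
$$\Big(\omega^2+\frac14\Big)^{-2/3}=c\int_{1/2}^\infty\frac{2b}{\omega^2+b^2}\Big(b^2-\frac14\Big)^{-2/3}db,$$
as the substitution $b^2-\frac14=(\omega^2+\frac14)b'$ shows. The function $2b/(\omega^2+b^2)$ is the transform of $e^{-b|x|}$. So $G$ is a positive mixture of exponentials with rates $b\ge\frac12$, and $G(x)\le\kappa e^{-|x|/2}$.

Fourier inversion and the Cauchy–Schwarz inequality give
$$\Big(\int u\,d\nu_f\Big)^2\le\|u\|_{(2/3)}^2\iint G(x-x')\,d\nu_f\,d\nu_f.$$
Since $\nu_f\ge0$, the first claim follows from (4).

For the second, cover $I$ by at most $1+|I|$ disjoint intervals $I_k$ of length at most one. By (4), $\sum_k\nu_f(I_k)^2\le e^{1/2}\|f\|^2$. Apply Cauchy–Schwarz. ∎

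### A.2 Preliminary results

In Sections A.2–A.4, $M$ is large and $n\ge M\lambda^2$. The constants $c$, $C$ and those in $\lesssim$ depend at most on $\alpha$. Limits are taken along arbitrary sequences, so they are uniform in $n$.

From the definition of $\rho$,
$$\rho(b,t)\le s\ \Longrightarrow\ |b-t|\le3s\sqrt{t(1-t)}+s^2. \tag{5}$$
The Bernoulli Kullback–Leibler divergence $\mathrm{kl}$ is at least $\rho^2$. For a fixed interval $I$, Chernoff's bound therefore gives
$$\mathbb P_F\big(\rho(\widehat F(I),F(I))\ge s\big)\le2e^{-Ms^2}. \tag{6}$$

We use two published results about $M$ draws from a continuous $F$.

* $M\sup_t\mathrm{kl}(\widehat F(t),F(t))=O_P(\log\log M)$, and the law of this statistic does not depend on $F$ (Berk and Jones, 1979; Wellner and Koltchinskii, 2003).
* On a suitable space there is a Brownian bridge $B$ such that $\sup_t|\sqrt M(\widehat F(t)-F(t))-B(F(t))|\le C\lambda/\sqrt M$ with probability at least $1-1/M$ (Komlós, Major and Tusnády, 1975).

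Call $F$ *regular* if $\sup_I\rho(F(I),|I|)\le4\sqrt{\lambda/M}$. Write $\Delta=\Delta(F)$ and
$$s=s(F)=\max\Big\{\frac{2a}{\sqrt M},\ \sup_t\rho(F(t),t)\Big\}.$$
At every node, $Mt(1-t)\gtrsim e^{\lambda^{1/4}}$. An inner bin containing $t$ has length of order $t(1-t)/\lambda^2$.

**Lemma 2.** *There are numbers $\tau\lesssim\lambda^2$ and $\sigma\to\infty$, with $\sigma^2\le4\kappa\lambda+C$, such that, uniformly over regular $F$ and $|\zeta|\le|z|+1$,*
$$\mathbb P_F(T\le\tau+\zeta\sigma)=\Phi(\zeta-\Delta/\sigma)+o(1),\qquad \mathbb P_F(T\le\tau+\zeta\sigma)\lesssim e^{-\Delta/(2\sigma)}+M^{-1}.$$

*Proof.* **The operator.** Let $\mathcal H\subset L^2(0,1)$ be the space of mean-zero functions that are constant on each bin. Each $h\in\mathcal H$ corresponds linearly to the function $u=\int_0^th\big/\sqrt{t(1-t)}$. Define the positive operator $A$ on $\mathcal H$ by $\langle h,Ah\rangle=\|u\|_{(2/3)}^2$. Put $\tau=\operatorname{tr}A$ and $\sigma^2=2\|A\|_{\rm HS}^2$.

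By (2), the map $h\mapsto u'+u/2$ is an isometry into $L^2(\mathbb R)$. It turns $A$ into a compression of the Fourier multiplier $(\omega^2+\frac14)^{-1/3}$. In particular $\|A\|_{\rm op}\le2$.

On the left outer bin $u$ is a multiple of $e^{x/2}$, and on the right one it is a multiple of $e^{-x/2}$. The image of $\mathcal H$ thus lies in the sum of $L^2[-\lambda,\lambda]$ and a line. The multiplier restricted to $L^2[-\lambda,\lambda]$ has squared Hilbert–Schmidt norm $2\lambda\kappa$. Therefore
$$\|A\|_{\rm HS}^2\le2\kappa\lambda+4,\qquad \tau\le\sqrt{\dim\mathcal H}\,\|A\|_{\rm HS}\lesssim\lambda^2.$$

Next, take of order $\lambda$ nodes $x_k$ at mutual distance at least one. The functions $e_k=(\mathbf 1_{(0,t_k]}-t_k)/\sqrt{t_k(1-t_k)}$ are unit vectors of $\mathcal H$, and their Gram matrix has bounded norm. They correspond to $u=e^{-|x-x_k|/2}$, so $\langle e_k,Ae_k\rangle$ is a positive absolute constant. Hence $\sigma^2\gtrsim\sum_k\|Ae_k\|^2\gtrsim\lambda$.

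**Gaussian approximation.** At a node, regularity and (5) give $|F(t)-t|\lesssim\sqrt{\lambda t(1-t)/M}$. With probability $1-O(1/M)$, all nodes then satisfy
$$|B(F(t))-B(t)|\lesssim\lambda^{3/4}\big(t(1-t)/M\big)^{1/4}.$$
Combined with the strong approximation, this gives
$$|\sqrt M(\widehat F(t)-F(t))-B(t)|\le\lambda^{-20}\sqrt{t(1-t)}$$
at all nodes, with probability $1-O(1/M)$.

Let $Z$ be the derivative of the linear interpolation of $B$ on the bins. It is a standard Gaussian vector of $\mathcal H$. Let $1+h$ be the density of $\overline F$, and put
$$\vartheta=\sqrt M\,h,\qquad T'=\langle\vartheta+Z,A(\vartheta+Z)\rangle.$$
Summing the squared errors over the bins gives $|\sqrt T-\sqrt{T'}|\le\lambda^{-10}$. Since $\tau+|\zeta|\sigma\lesssim\lambda^2$, we may replace $T$ by $T'$, at the cost of moving the threshold by at most one.

**Conclusion.** Diagonalizing $A$ and using $\langle\vartheta,A\vartheta\rangle=\Delta$, we find, for $\sigma\ge4$,
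$$\mathbb E\,e^{-T'/\sigma}\le\exp\Big(-\frac\tau\sigma+\frac12-\frac\Delta{2\sigma}\Big).$$
This proves the second claim, and the first when $\Delta/\sigma\to\infty$. When $\Delta=O(\sigma)$, write
$$T'-\tau=\Delta+2\langle A\vartheta,Z\rangle+\big(\langle Z,AZ\rangle-\tau\big).$$
The middle term has variance at most $8\Delta=o(\sigma^2)$. The last term, divided by $\sigma$, tends to $\mathcal N(0,1)$ by Lyapunov's theorem, because $\|A\|_{\rm op}/\sigma\to0$. ∎

**Lemma 3.** *With probability tending to one, $F_0$ is regular, $s(F_0)=2a/\sqrt M$ and $\Delta(F_0)\le\lambda^{1/4}$. The rule $\varphi^\star$ keeps the label exactly when $E$ holds and $T\le\tau+(z+o(1))\sigma$. Moreover,*
$$r_F(\varphi^\star)\le2/M\ \text{ if $F$ is not regular},\qquad r_F(\varphi^\star)\le2e^{-Ms^2/4}\ \text{ if }s>2a/\sqrt M. \tag{7}$$

*Proof.* Let $U_N$ be the empirical law of $N$ uniform points. Apply (6) to the at most $N^2$ intervals with endpoints in $N^{-1}\mathbb Z$, and sandwich any other interval between two of these. With probability tending to one,
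$$\sup_I\rho(U_N(I),|I|)\le2\sqrt{\log N/N}+2/\sqrt N. \tag{8}$$

The points defining $F_0$ satisfy $|U_n(F_0(t))-t|\le1/n$. So (8) gives
$$\sup_I\rho(F_0(I),|I|)=O_P\big(\sqrt{\log n/n}\big)=o_P(M^{-1/2}).$$
Uniform spacings are Dirichlet distributed, so $\int f\,dF_0$ has mean zero and variance at most $\|f\|^2/(n+2)$ for $f\in\mathcal H$. Hence $\mathbb E\Delta(F_0)\le M\tau/(n+2)\lesssim1$. This proves the first sentence.

Now sample from $F_0$. The Berk–Jones bound, (8) with $N=M$, and the triangle inequality show that $\mathbb P(E)\to1$. By Lemma 2 and $\Delta(F_0)=O_P(1)$, we have $\mathbb P(T\le\tau+\zeta\sigma)\to\Phi(\zeta)$ for $\zeta$ near $z$. This identifies the threshold. Finally, (7) follows from (6) and the triangle inequality. ∎

**Lemma 4.** *If $F$ is continuous and regular, and $f$ is nonincreasing with $|f|\le2$, then*
$$\int f\,d(F-U)\le\Big(\sqrt{\kappa\Delta/M}+Cs\lambda^{1/8}\Big)\|f\|+Cs^2 .$$

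*Proof.* By (3), the left side equals $\int u_{\overline F}\,d\nu_f+\int(F-\overline F)(-df)$. Lemma 1 bounds the first term by $\sqrt{\kappa\Delta/M}\,\|f\|$.

On an inner bin $I$, regularity and (5) give
$$|F-\overline F|\lesssim\sqrt{\lambda|I|/M}\lesssim\sqrt{t(1-t)/(\lambda M)}.$$
These bins have total $x$-length at most $2\lambda$. By Lemma 1 they contribute at most $C\|f\|/\sqrt M\le Cs\|f\|$.

On the two outer bins, (5) gives $|F-\overline F|\lesssim s\sqrt{t(1-t)}+s^2$. This is $O(s^2)$ where $|x|>\lambda$. The rest of these bins has $x$-length $O(\lambda^{1/4})$. By Lemma 1, the outer bins contribute at most $Cs\lambda^{1/8}\|f\|+Cs^2$. ∎

**Concave majorant.** Let $\widetilde F$ be the least concave majorant of a continuous $F$, and let $q$ be its nonincreasing, left-continuous density. We have $\widetilde F\ge F$, and $q$ is constant on each component of $\{\widetilde F>F\}$. Thus, for monotone $\varphi$ and bounded measurable $k$,
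$$r_F(\varphi)\ge r_{\widetilde F}(\varphi),\qquad\int k(q)\,dF=\int k(q)\,q\,dt. \tag{9}$$
For every $\eta>0$ we also have
$$\int_{\{|q-1|>\eta\}}(1+q)\,dt\le C_\eta s^2. \tag{10}$$
Indeed, $\{q>1+\eta\}$ is an initial interval whose endpoint $t$ satisfies $F(t)=\widetilde F(t)\ge(1+\eta)t$. Hence $s\ge\sqrt{F(t)}-\sqrt t\ge c_\eta\sqrt{F(t)}$. Similarly, $\{q<1-\eta\}$ is a final interval whose endpoint satisfies $s\ge c_\eta\sqrt{1-t}$.

**Lemma 5.** *Let $M/(m\sqrt\lambda)\to\ell\in(0,\infty)$. Suppose $F$ is continuous and regular, $s=2a/\sqrt M$ and $\kappa m\Delta/M\to\mu^2$, with $0\le\mu<\infty$. Then, uniformly over monotone rules with $m$ inputs,*
$$r_F(\varphi)\ge\Phi\big(\Phi^{-1}(r_U(\varphi))-\mu\big)-o(1).$$
*Moreover, $r_U(\varphi)\ge1-\alpha-o(1)$ uniformly over valid monotone rules with $m$ inputs.*

*Proof.* Note that $ms^2\lambda^{1/4}\to0$. Let $f$ be $q-1$ clipped to $[-\frac12,\frac12]$. By (9),
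$$\|f\|^2\le\int f\,(q-1)\,dt=\int f\,d(F-U).$$
By Lemma 4, we may assume along a subsequence that $\sqrt m\,\|f\|\to\mu'\le\mu$.

By (10), $m\int f\to0$, and $m\,U(|q-1|>\eta)\to0$ for every $\eta>0$. Under $U^{\otimes m}$, Lindeberg's theorem and a Taylor expansion then give
$$\sum_{j\le m}\log q(p_j)=\sum_j f(p_j)-\frac12\sum_jf(p_j)^2+o_P(1)\ \Longrightarrow\ \mathcal N(-\mu'^2/2,\mu'^2).$$
The Neyman–Pearson lemma and (9) yield the first claim.

For the second, replace $\varphi(p)$ by $1-\varphi(1-p)$ and $F$ by its reflection. This preserves monotonicity, regularity, $s$ and $\Delta$. On the event of Lemma 3, the first claim with $\mu=0$ gives $r_{F_0}(\varphi)\le r_U(\varphi)+o(1)$. Take expectations and use (1). ∎

### A.3 Proof of Theorem 2(a)

Take any sequence of pairs $(F,\varphi)$ and pass to subsequences. If $F$ is not regular, or $s>2a/\sqrt M$, or $\Delta/\sigma\to\infty$, then $r_F(\varphi^\star)\to0$ by Lemmas 2 and 3.

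Otherwise we may assume $\kappa m\Delta/M\to\mu^2<\infty$. Lemma 5 gives $r_F(\varphi)\ge\Phi(z-\mu)-o(1)$. Since $\sigma^2\le4\kappa\lambda+C$ and $\lambda\sim\log m$,
$$\liminf\frac\Delta\sigma\ge\frac{\ell\mu^2}{2\kappa^{3/2}}.$$
Lemmas 2 and 3 now give $r_F(\varphi^\star)\le\Psi_\ell(\Phi(z-\mu))+o(1)$. The claim follows because $\Psi_\ell$ is continuous and nondecreasing on $[0,1]$. ∎

### A.4 Proof of Theorem 1

We fix a large $\ell=\ell(\alpha,\varepsilon)$ and prove the claim for $m=\lfloor M/(\ell\sqrt\lambda)\rfloor$ and all large $M$. This suffices. Indeed, if $M\ge Cm_0\sqrt{\log(2m_0)}$ with $C$ large, then $M$ is large and $m_0\le m$. A rule with $m_0$ inputs extends to $m$ inputs by averaging over subsets.

**A truncated divergence.** Put $\delta=(1-\alpha)/4$. By Lemma 5, $r_U(\varphi)\ge3\delta$. Since $a^2m/M\to0$, on $E$ we have
$$1-\widehat F(t)\ge\tfrac34(1-t)\qquad\text{for }t\le1-\delta/m. \tag{11}$$

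Let $q_0=\min\{1,q(1-\delta/m)\}$. If $q_0=0$, then $F(1-\delta/m)=1$, and (11) gives $r_F(\varphi^\star)=0$. Otherwise, let $g$ be $\log q$ clipped to $[\log q_0,1]$, and set
$$g_1=\max(g,-1),\qquad g_2=g-g_1\le0,\qquad D=\int_0^1\big[q(1-e^{-g})-g\big]dt .$$
The integrand of $D$ is at least $e^g-1-g\ge g_1^2/3+|g_2|/2$. It is also at least $q/4$ where $q>e$. Where $q\le e$, we have $q-1-g_1\le g_1^2$. Using $\int q=1$, we obtain
$$\|g_1\|^2\le3D,\qquad\int|g_2|\le2D,\qquad-\int g_1\le4D. \tag{12}$$

**The competitor.** Under $U^{\otimes m}$, all the p-values are at most $1-\delta/m$ with probability at least $1-\delta$. On that range, $q\ge e^g$.

Apply Chebyshev's inequality to $\sum_j g_1(p_j)$ and Markov's to $\sum_j|g_2(p_j)|$. By (12), $\sum_jg(p_j)\ge-C(1+mD)$ with probability at least $1-\delta$. Together with (9) and $r_U(\varphi)\ge3\delta$, this gives
$$r_F(\varphi)\ge e^{-C_1(1+mD)},\qquad C_1=C_1(\alpha). \tag{13}$$

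**Two bounds from the envelope.** On $E$, (11) gives $\int g_2\,d\widehat F\le-\frac34\int|g_2|$. Also on $E$, (3), (5) and Lemma 1 on $[-\lambda,\lambda]$ give
$$\int g_1\,d(\widehat F-U)\lesssim a\sqrt{\lambda/M}\,\|g_1\|+a^2/M .$$
For $k\in\{g,g_2\}$ and any $b$, Chernoff's bound and (9) give
$$\mathbb P_F\Big(\int k\,d\widehat F\le b\Big)\le\exp\Big(Mb+M\int q\,(e^{-k}-1)\Big).$$
We take $k=g$ and use (12). We then take $k=g_2$ and use $\int q(e^{-g_2}-1)\le U(q<1/e)\lesssim s^2$, which follows from (10). The results are
$$r_F(\varphi^\star)\le\exp\big(-MD/2+Ca\sqrt{\lambda MD}+Ca^2\big), \tag{14}$$
$$r_F(\varphi^\star)\le\exp\Big(-\tfrac34M\int|g_2|+CMs^2\Big). \tag{15}$$

**Case $mD\le1$.** By (13), $r_F(\varphi)\ge e^{-2C_1}$. By Theorem 2(a), $r_F(\varphi^\star)\le r_F(\varphi)+\mathcal R(\ell)+o(1)$. It is enough to take $\ell$ with $\mathcal R(\ell)<\varepsilon e^{-2C_1}$.

In the other two cases we show $r_F(\varphi^\star)\le e^{-2C_1mD}$, which suffices by (13).

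**Case $mD\ge\lambda^{3/4}$.** Here $MD\ge\ell\lambda^{5/4}$, so (14) gives $r_F(\varphi^\star)\le e^{-MD/4}$. This is enough because $M/m\to\infty$.

**Case $1<mD<\lambda^{3/4}$.** Terms of order $1/M$ are now negligible compared with $e^{-2C_1mD}$. By (7), we may assume $F$ is regular. If $s^2\ge D\lambda^{-1/3}$, then $Ms^2\ge\ell\lambda^{1/6}mD>4a^2$, and (7) concludes. So assume $s^2<D\lambda^{-1/3}$.

Put $f=1-e^{-g_1}$. It is nonincreasing, with $|f|\le2$ and $g_1-f\ge cf^2$. By (9) and Lemma 4,
$$D\le\int f\,d(F-U)-c\|f\|^2+\int|g_2|\ \lesssim\ \frac\Delta M+s^2\lambda^{1/4}+\int|g_2| .$$
The middle term is $o(D)$, so one of the other two is at least $cD$.

* If $\int|g_2|\ge cD$, then (15) gives $r_F(\varphi^\star)\le e^{-cMD/2}$, which is enough.
* If $\Delta\ge cMD$, then $\Delta/\sigma\gtrsim\ell mD$. Lemmas 2 and 3 give $r_F(\varphi^\star)\lesssim e^{-c'\ell mD}+1/M$, with $c'>0$ independent of $\ell$. This is enough for large $\ell$. ∎

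### A.5 Proof of Theorem 2(b)

In the lower bounds we write each score as $1-t$, and let $P=U$ and $Q$ denote the laws of $t$. Then $R_j$ counts the calibration values below the $j$-th input. Constants may depend on the fixed parameters of each construction. The competitor is a weighted vote.

**Lemma 6.** *Fix $\eta,b,\mu>0$ and let $m\to\infty$ and $n/m\to\infty$. Let $x_1,\dots,x_J$ satisfy $|x_k|\le(1-\eta)\log m$ and be at mutual distance at least $b$. Suppose that $\mu\le\sqrt{mJ}\,u_Q(x)\le C$ whenever $|x-x_k|\le1/\log m$ for some $k$. Then some valid monotone rule with $m$ inputs satisfies*
$$r_{U,Q}(\varphi)\le\Phi\Big(z-\mu\big/\sqrt{\coth(b/4)}\Big)+o(1).$$

*Proof.* Round each $t_k$ to a point $i_k/(n+1)$, which moves $x_k$ by $O(m^{-\eta})$. Define
$$S=\frac1{\sqrt{mJ}}\sum_{j\le m}\sum_{k\le J}\frac{\mathbf 1\{p_j\le t_k\}-t_k}{\sqrt{t_k(1-t_k)}} .$$
Keep the label when $S$ is at most its null $(1-\alpha)$-quantile. This rule is valid and monotone.

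The event $p_j\le t_k$ says that the $j$-th input lies below the calibration order statistic $U_{(i_k)}$. When $n=\infty$, read $t_k$ for this variable. We have $J\lesssim\log m$. By Chebyshev's inequality, with probability tending to one, each $U_{(i_k)}$ is within $m^{-\eta/3}$ of $x_k$ on the $x$-axis.

Condition on such calibration data. Then $S$ is a sum of $m$ i.i.d. terms that are uniformly $o(1)$. Its variance is $V+o(1)$, where
$$1\le V=J^{-1}\sum_{k,l}e^{-|x_k-x_l|/2}\le\coth(b/4)+o(1).$$
Its mean is at least
$$\mu-o(1)+\sqrt{m/J}\sum_k\frac{U_{(i_k)}-t_k}{\sqrt{t_k(1-t_k)}}.$$
Unconditionally, the last term is centered with variance $mV/(n+2)\to0$. The same computation for $Q=U$ shows that the null quantile is $z\sqrt V+o(1)$. Lindeberg's theorem concludes. ∎

**The prior.** Put $\mu=z-\Phi^{-1}(\beta)$ and fix a small $\eta>0$. There is a real $w\in C_c^\infty(\mathbb R)$ with
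$$w(0)=1,\qquad\frac1{2\pi}\int|\hat w|^4\Big(\omega^2+\frac14\Big)^2d\omega\le\kappa^{-3}+\eta. \tag{16}$$
Indeed, the function $G/\kappa$ of Section A.1 gives the values $1$ and $\kappa^{-3}$. Multiply its transform by $e^{-\epsilon\omega^2}$ with $\epsilon$ small. Then approximate the resulting Schwartz function by a compactly supported one, and normalize.

Take $b$ large and put $b'=b-2\sqrt b$. We require that $w$ be supported in $(-\sqrt b,\sqrt b)$ and that $\int|w|\le\eta b'/2$. Place $J=\lfloor2(1-\eta)\log m/b\rfloor$ disjoint slots of length $b$ in $\{|x|\le(1-\eta)\log m\}$. Draw $x_k$ uniformly from the central part of slot $k$ of length $b'$, independently over $k$. Define $Q$ by
$$u_Q=\frac\mu{\sqrt{mJ}}\sum_kw_k,\qquad w_k=w(\cdot-x_k)-\mathbb E\,w(\cdot-x_k).$$
By (2), $Q$ has density $1+\sum_kh_k$. Here $h_k$ is supported in slot $k$, $\int h_k=0$ and $\sup|h_k|\lesssim m^{-\eta/2}$.

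Lemma 6 applies to every such $Q$, with $(1-\eta)\mu$ and $2\sqrt b$ in place of $\mu$ and $b$. For small $\eta$ and large $b$, it gives a rule with $r_{U,Q}(\varphi)\le\beta+\gamma$.

**The likelihood ratio.** The calibration data have the same law under $(U,U)$ and $(U,Q)$. Give the procedure a Poisson number of inputs with mean $M'=M+M^{2/3}$. This number exceeds $M$ with probability tending to one, so it suffices to bound tests in this experiment.

The likelihood ratio of the prior mixture to the null is $\prod_k\Lambda_k$, where
$$\Lambda_k=\mathbb E_{x_k}\prod_{\text{inputs }t}(1+h_k(t)).$$
Under the null, the $\Lambda_k$ are independent with mean one.

Put $\theta=M'\mu^2/(mJ)$, which is of order $J^{-1/2}$. For independent copies $w_k^{(i)}$ of $w_k$, put $\xi_{ii'}=\langle w_k^{(i)},w_k^{(i')}\rangle_{(1)}$. These variables are bounded. For $i<i'$ they are centered and pairwise uncorrelated, because $\mathbb Ew_k=0$. For $j\le4$, the Poisson exponential formula and (2) give
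$$\mathbb E\Lambda_k^j=\mathbb E\exp\Big(\theta\sum_{i<i'\le j}\xi_{ii'}+O(\theta m^{-\eta/2})\Big)=1+\binom j2\frac{\theta^2\,\mathbb E\xi_{12}^2}2+O(\theta^3).$$
It follows that $\sum_k\mathbb E(\Lambda_k-1)^4=O(J\theta^3)\to0$, and that
$$\sum_k\operatorname{Var}\Lambda_k\longrightarrow d^2:=\frac{\ell^2\mu^4\,b\,\mathbb E\xi_{12}^2}{4(1-\eta)} .$$
By Lyapunov's theorem and a Taylor expansion, $\sum_k\log\Lambda_k\Rightarrow\mathcal N(-d^2/2,d^2)$. By the Neyman–Pearson lemma, the prior average of $r_{U,Q}(\psi)$ is at least $\Phi(z-d)-o(1)$. Some $Q$ in the prior satisfies the same bound.

**The constant.** Let $W(x)=\langle w,w(\cdot-x)\rangle_{(1)}$. Its Fourier transform is $|\hat w|^2(\omega^2+\frac14)$. The variable $\xi_{12}$ is $W(x_k^{(1)}-x_k^{(2)})$ centered in each of its two arguments, and centering is an orthogonal projection. By (16),
$$\mathbb E\xi_{12}^2\le\frac1{b'}\int W^2\le\frac{\kappa^{-3}+\eta}{b'} .$$
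As $\eta\to0$ and $b\to\infty$, the resulting bound on $d$ tends to $\ell\mu^2/(2\kappa^{3/2})$. We can therefore arrange $\Phi(z-d)\ge\Psi_\ell(\beta)-\gamma/2$. ∎

### A.6 Proof of Theorem 3

We may assume $M\ge m$. Let $J=\lfloor\frac12\log_2m\rfloor$ and $I_k=(2^{-k},2^{-k+1}]$ for $2\le k\le J+1$. Let $\chi_k$ equal $1$ on the left half of $I_k$ and $-1$ on its right half. For a large constant $L$, put $\epsilon_k=L2^{k/2}/\sqrt{mJ}$.

Declare each $k$ *active* independently with probability $\frac12$. On $I_k$, give $Q$ the density $1+\epsilon_k\chi_k$ if $k$ is active and $1-\chi_k$ otherwise. Elsewhere the density is $1$.

**The competitor.** With probability tending to one, at least $J/4$ indices are active. Near the midpoint of an active interval, $\sqrt{mJ}\,u_Q$ lies between two positive absolute multiples of $L$. For $L$ large, Lemma 6 applied to these midpoints gives a rule with $r_{U,Q}(\varphi)\le\gamma$.

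**A monotone coupling.** The numbers $N_k$ of inputs in the intervals $I_k$ have the same joint law under $U$ and under every such $Q$. With probability tending to one, $N_k\le2M2^{-k}$ for all $k$. In that case
$$N_k\epsilon_k^2\le\frac{2L^2M}{mJ}=o(1/\log J).$$

Condition on such counts. Let $B_k$ and $B_k^0$ be the numbers of inputs in the left half of $I_k$, under the prior mixture and under $U$ respectively. For $j\ge1$,
$$\mathbb P(B_k=j)\le\tfrac12\,e^{\epsilon_k(2j-N_k)}\,\mathbb P(B_k^0=j).$$
We can thus couple them so that $B_k\in\{0,B_k^0\}$, except when $\epsilon_k(2B_k-N_k)>\log2$. By Hoeffding's inequality, this exception has probability at most $\exp(-c/(N_k\epsilon_k^2))=o(1/J)$.

Use these couplings independently over $k$. Given the counts, the points are uniform within each half interval. Hence, with probability $1-o(1)$, the sample from the mixture is obtained from a uniform sample by moving some points to the right. With the same calibration data and smoothing variables, this can only increase the p-values.

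Since $\psi$ is monotone and valid, the prior average of $r_{U,Q}(\psi)$ is at least $1-\alpha-o(1)$. So some $Q$ with at least $J/4$ active indices satisfies $r_{U,Q}(\psi)\ge1-\alpha-\gamma$. ∎
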